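# A short concavity proof that the kernel core–periphery score is unique for p > max{1, α}

Claude

*Autonomous unpublished manuscript*

## Abstract

Core–periphery structure in a network can be detected by maximizing a sum of power means of order $\alpha$ over the nonnegative unit sphere of a $p$-norm. For $\alpha\ge0$ and $p>\max\{1,\alpha\}$, a theorem of Tudisco and Higham identifies the maximizer as a unique nonlinear eigenvector that vanishes only at isolated nodes. We give a short proof for all these parameters and every nonnegatively weighted, directed, possibly disconnected graph with at least one edge. A change of variable makes the problem strictly concave, so no fixed point theory is needed. The maximizer is unique among all nonnegative unit vectors. The eigenvector is unique among unit vectors that are positive at the non-isolated nodes, a qualification that we show must be added to the original statement when $\alpha>1$. We also prove that the associated power method converges linearly from every positive starting vector when $p>\max\{\alpha,2-\alpha\}$, and that it can fail in the rest of the parameter range.

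**Keywords:** Network, Core–periphery, Hidden concavity, Nonlinear eigenvector, Power method

## Introduction

In many networks most edges touch a small group of nodes, the *core*, while the remaining nodes, the *periphery*, are rarely linked to each other (Borgatti and Everett 2000). One way to reveal such a pattern is to assign scores to the nodes by maximizing a quality function that rewards edges with a high-scoring endpoint (Rombach et al. 2017).

Tudisco and Higham (2019a) studied this problem on connected undirected graphs, using a power mean of order $\alpha$ on each edge and a $p$-norm constraint. They then treated directed, weighted and disconnected graphs in (Tudisco and Higham 2019b). The main result there, Theorem 2, asserts that for $\alpha\ge0$ and $p>\max\{1,\alpha\}$ the maximizer is unique and is characterized by a nonlinear eigenvalue equation.

Their proof proceeds through an algorithm. It imports a bound on the logarithmic derivatives of a normalized iteration map (Tudisco and Higham 2019a, Lemma 4.4), turns it into a Lipschitz bound in the Thompson metric, and applies the contraction principle. The stated factor $|\alpha-1|/(p-1)$ is at least one when $p\le2-\alpha$, so part of the range is not reached. Later extensions assume $\alpha>1$. These cover hypergraphs, with a proof that its authors describe as relatively long (Tudisco and Higham 2023), and multiplex networks, under a stronger condition on $p$ (Bergermann et al. 2024).

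Here we prove the theorem directly, on the whole parameter range. After subtracting a penalty and substituting $\boldsymbol y=\boldsymbol x^{\max\{1,\alpha\}}$, the quality function is strictly concave. The proof uses only its gradient and the classical concavity of power means.

Power substitutions of this kind are well established. They were applied to generalized polynomials by Baratchart et al. (1998) and to norms of nonnegative matrices by Steinberg (2005); see also (Objois and Vladu 2026). In differential equations the device is called hidden convexity (Brasco and Franzina 2014). Our way of excluding zero entries is the perturbation argument used for matrix norms in (Bhaskara and Vijayaraghavan 2011, Lemma 3.1). We are not aware of an earlier proof of the core–periphery theorem along these lines.

The "Notation" section fixes our conventions. The "Core–periphery via concave optimization" section states the theorem, and the "Eigenvectors with zero entries" section explains the correction that the original wording requires. The "Connection with the nonlinear spectral method" section treats the iteration. Proofs follow the "Conclusion" section, in the Appendix.

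## Notation

Let $A\ge0$ be the $n\times n$ weight matrix of a directed graph, with loops allowed. We assume throughout that $A\ne0$, since otherwise the quality function is identically zero. Put $B=A+A^T$ and $d_i=\sum_jB_{ij}$. Node $i$ is *isolated* if $d_i=0$. Powers, products, logarithms and inequalities of vectors are taken entrywise. A vector $\boldsymbol x\ge0$ is *admissible* if $x_i>0$ at every non-isolated node.

For $a,b\ge0$, the power mean is

$$\kappa_\alpha(a,b)=\Big(\frac{a^\alpha+b^\alpha}{2}\Big)^{1/\alpha}\quad(\alpha>0),\qquad \kappa_0(a,b)=\sqrt{ab}.$$

It is continuous, homogeneous of degree one, and lies between $a$ and $b$. It is concave for $0\le\alpha\le1$ and convex for $\alpha\ge1$. This is Minkowski's inequality, or Cauchy–Schwarz when $\alpha=0$ (Hardy et al. 1952, Chapter II).

## Core–periphery via concave optimization

The core score is defined by the problem

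$$\max\ f_\alpha(\boldsymbol x)=\sum_{i,j=1}^nA_{ij}\,\kappa_\alpha(x_i,x_j)\qquad\text{subject to}\quad\boldsymbol x\ge0,\ \ \|\boldsymbol x\|_p=1.\tag{1}$$

The core–periphery operator is

$$\Phi_\alpha(\boldsymbol x)_i=\sum_{j:\,B_{ij}>0}B_{ij}\Big(\frac{x_i}{\kappa_\alpha(x_i,x_j)}\Big)^{\alpha-1},\tag{2}$$

and its eigenvalue problem asks for $\boldsymbol x$ such that, for some real $\lambda$,

$$\Phi_\alpha(\boldsymbol x)=\lambda\,\boldsymbol x^{p-1}.\tag{3}$$

Multiplying $\boldsymbol x$ by a positive scalar does not change $\Phi_\alpha(\boldsymbol x)$. Since $\partial_a\kappa_\alpha(a,b)=\frac12(a/\kappa_\alpha(a,b))^{\alpha-1}$ for $a,b>0$ and every $\alpha\ge0$, we have $\Phi_\alpha=2\nabla f_\alpha$ on positive vectors.

The following is Theorem 2 of (Tudisco and Higham 2019b), with the class of eigenvectors corrected as explained in the next section.

**Theorem 1** *Let $A\neq0$, $\alpha\ge0$ and $p>\max\{1,\alpha\}$. Then (1) has exactly one solution $\boldsymbol u$, and $\boldsymbol u$ is the unique admissible solution of (3) with unit $p$-norm. Moreover, $u_i=0$ if and only if node $i$ is isolated. In particular, $\boldsymbol u>0$ exactly when there are no isolated nodes.*

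The proof studies a single function,

$$H(\boldsymbol x)=2f_\alpha(\boldsymbol x)-\frac1p\sum_{i=1}^nx_i^p,\qquad\text{with}\quad\nabla H(\boldsymbol x)=\Phi_\alpha(\boldsymbol x)-\boldsymbol x^{p-1}\ \text{ for }\boldsymbol x>0.\tag{4}$$

In the variable $\boldsymbol x^{\max\{1,\alpha\}}$, the quality term is concave and the penalty is strictly convex. Strictness comes from the penalty alone, which is why the connectivity of the graph is irrelevant.

## Eigenvectors with zero entries

The original statement claims uniqueness among all nonnegative unit solutions of (3). For $0\le\alpha\le1$ this is what Theorem 1 gives. Indeed, if $\alpha<1$ then (2) is defined only at admissible vectors. If $\alpha=1$ then (3) reads $d_i=\lambda x_i^{p-1}$, which forces admissibility.

For $\alpha>1$ the unrestricted claim is false. Take two nodes joined by one edge, with $A_{12}=1$ and all other weights zero. Then

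$$\Phi_\alpha(\boldsymbol x)=\kappa_\alpha(x_1,x_2)^{1-\alpha}\,\boldsymbol x^{\alpha-1},\tag{5}$$

so $(1,0)$ and $(0,1)$ solve (3), as does the maximizer $2^{-1/p}(1,1)$.

The extra solutions come from the factor $x_i^{\alpha-1}$ common to both sides of (3). Cancelling it leaves

$$\sum_{j:\,B_{ij}>0}B_{ij}\,\kappa_\alpha(x_i,x_j)^{1-\alpha}=\lambda x_i^{p-\alpha},\qquad i=1,\dots,n.$$

The left side cannot vanish at a non-isolated node, so the nonnegative solutions of this system are exactly the admissible solutions of (3). With the equation written this way, Theorem 1 gives uniqueness among all nonnegative unit vectors for $\alpha>1$ too.

## Connection with the nonlinear spectral method

Tudisco and Higham compute $\boldsymbol u$ by their nonlinear spectral method,

$$\boldsymbol u_{k+1}=\Psi(\boldsymbol u_k),\qquad\Psi(\boldsymbol x)=\frac{T(\boldsymbol x)}{\|T(\boldsymbol x)\|_p},\qquad T(\boldsymbol x)=\Phi_\alpha(\boldsymbol x)^{1/(p-1)}.\tag{6}$$

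Theorem 1 does not depend on this iteration. However, the original proof also serves to establish its convergence, so we show how to recover that conclusion. Write $\rho=(\alpha-1)/(p-1)$.

**Corollary 1** *In the setting of Theorem 1, suppose that $|\rho|<1$, that is, $p>\max\{\alpha,2-\alpha\}$. Then for every $\boldsymbol u_0>0$ the iterates (6) satisfy $\|\boldsymbol u_k-\boldsymbol u\|_p=\mathcal O(|\rho|^k)$, with a constant depending on $A$, $\alpha$, $p$ and $\boldsymbol u_0$.*

The condition $|\rho|<1$ is automatic for $\alpha\ge1$. It is missing from Corollary 1 of (Tudisco and Higham 2019b), but cannot be dropped. In example (5), $\boldsymbol u_{k+1}$ is proportional to $\boldsymbol u_k^{\,\rho}$, so the logarithm of the ratio of the two entries is multiplied by $\rho$ at each step. Hence the rate is sharp, and when $\rho\le-1$ the iteration fails to converge from every nonconstant positive starting vector.

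The same example shows why we do not use the Lipschitz bound $|\rho|$ stated there for $\Psi$ in the Thompson metric $\|\ln\boldsymbol x-\ln\boldsymbol y\|_\infty$. The vectors $(1,\varepsilon)$ and $(2,\varepsilon/2)$ are at distance $\ln2$. For $\alpha>1$, the distance between their images tends to $2\rho\ln2$ as $\varepsilon\to0$.

Our proof of the corollary combines a monotone quantity with linearization. For $\alpha>1$ the monotonicity is the familiar ascent property of power methods (Boyd 1974; Bergermann et al. 2024, Theorem 3.2). Two-sided Hessian bounds and log-convexity of gradients, which we also use, appear in the analysis of multiplicative gradient methods; see (Chu and Li 2026) and the references there.

## Conclusion

For $\alpha\ge0$ and $p>\max\{1,\alpha\}$, the core–periphery problem (1) on a graph with at least one edge is equivalent to a strictly concave one. This accounts for the uniqueness of the maximizer and of the admissible eigenvector. Convergence of the power method is a separate matter: on general graphs it requires $p>2-\alpha$ as well.

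## Appendix: Theorem proofs

### Proof of Theorem 1

The entry at an isolated node affects neither $f_\alpha$ nor $\Phi_\alpha$. A maximizer of (1) vanishes there, since the maximum is positive and otherwise we could increase it by zeroing that entry and renormalizing. An admissible solution of (3) also vanishes there, since $\lambda>0$ by the equation at any non-isolated node. We may therefore delete the isolated nodes. Now every $d_i>0$, and admissible means positive. Put $r=\max\{1,\alpha\}<p$.

*Step 1: $H$ has a unique maximizer $\boldsymbol w$ on $\{\boldsymbol x\ge0\}$, and any positive critical point equals $\boldsymbol w$.* A maximizer exists because $H$ is continuous and tends to $-\infty$ at infinity, as $p>1$. For $\boldsymbol y\ge0$,

$$H(\boldsymbol y^{1/r})=2\sum_{i,j}A_{ij}\,\kappa_\alpha\big(y_i^{1/r},y_j^{1/r}\big)-\frac1p\sum_iy_i^{p/r}.$$

The kernel here is $\kappa_\alpha(y_i,y_j)$ if $\alpha\le1$, and $((y_i+y_j)/2)^{1/\alpha}$ if $\alpha\ge1$. Both are concave. Since $p/r>1$, the whole expression is strictly concave in $\boldsymbol y$. So its maximizer is unique, and any interior critical point is that maximizer. The chain rule transfers this to $H$.

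*Step 2: $\boldsymbol w>0$.* Suppose that $Z=\{i:w_i=0\}$ is nonempty. Let $\boldsymbol x(t)$ be $\boldsymbol w$ with its zero entries replaced by $t$, and fix $M>\max_jw_j$. For small $t>0$, all entries of $\boldsymbol x(t)$, and hence all their means, lie in $[t,M]$. For $i\in Z$ the ratios in (2) therefore lie in $[t/M,1]$, which gives $\Phi_\alpha(\boldsymbol x(t))_i\ge d_i(t/M)^{r-1}$. Since $r<p$,

$$\frac{d}{dt}H(\boldsymbol x(t))\ \ge\ \sum_{i\in Z}\Big(d_i\,(t/M)^{r-1}-t^{p-1}\Big)\ >\ 0$$

for all small $t>0$. By continuity at $t=0$, this contradicts the maximality of $\boldsymbol w$.

*Step 3: Normalization.* Put $c=\|\boldsymbol w\|_p$ and $\boldsymbol u=\boldsymbol w/c>0$. For $\boldsymbol x\ge0$ of unit norm, $H(c\boldsymbol x)=2cf_\alpha(\boldsymbol x)-c^p/p$. By Step 1, $\boldsymbol u$ is thus the unique solution of (1). Step 2 gives $\nabla H(\boldsymbol w)=0$, so $\boldsymbol u$ solves (3) with $\lambda=c^{p-1}$. Conversely, if a positive unit vector $\boldsymbol x$ solves (3), then $\lambda>0$ and $\lambda^{1/(p-1)}\boldsymbol x$ is a critical point of $H$ by (4). It equals $\boldsymbol w$ by Step 1, so $\boldsymbol x=\boldsymbol u$. $\square$

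### Proof of Corollary 1

From the first iteration on, the entries at isolated nodes are zero, so we again delete those nodes. Set $\boldsymbol x^{(k)}=T^k(\boldsymbol u_0)$. For $k\ge1$, the vector $\boldsymbol u_k$ is the normalization of $\boldsymbol x^{(k)}$. By the preceding proof, $\boldsymbol w$ is the only positive fixed point of $T$. It suffices to show that $\boldsymbol x^{(k)}-\boldsymbol w=\mathcal O(|\rho|^k)$.

If $\alpha=1$, then $T$ is constant. If $\alpha=0$, then $\Phi_0(\boldsymbol x)_i=\sum_jB_{ij}\sqrt{x_j/x_i}$, and termwise comparison gives

$$\|\ln T(\boldsymbol x)-\ln\boldsymbol w\|_\infty\le|\rho|\,\|\ln\boldsymbol x-\ln\boldsymbol w\|_\infty .$$

These two cases are settled, so assume that $\alpha\notin\{0,1\}$.

*Step 1: The rate near $\boldsymbol w$.* Let $(g_1,g_2)=\nabla\kappa_\alpha(a,b)$ with $a,b>0$. The Hessian of $\kappa_\alpha$ at $(a,b)$ has quadratic form

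$$(s,t)\mapsto(\alpha-1)\Big[\frac{g_1s^2}{a}+\frac{g_2t^2}{b}-\frac{(g_1s+g_2t)^2}{\kappa_\alpha(a,b)}\Big].$$

The bracket is at most the sum of its first two terms. It is nonnegative by Cauchy–Schwarz, since $ag_1+bg_2=\kappa_\alpha(a,b)$. Summing over the edges and using $\Phi_\alpha(\boldsymbol w)=\boldsymbol w^{p-1}$, we get, in the positive semidefinite order,

$$2\nabla^2f_\alpha(\boldsymbol w)=(\alpha-1)K,\qquad0\preceq K\preceq D:=\operatorname{diag}(\boldsymbol w^{p-2}).$$

The Jacobian $T'(\boldsymbol w)=\rho D^{-1}K$ therefore has norm at most $|\rho|$ with respect to $\|\boldsymbol h\|_D=(\boldsymbol h^TD\boldsymbol h)^{1/2}$. By Taylor's theorem, there is a constant $C$ such that the errors $e_k=\|\boldsymbol x^{(k)}-\boldsymbol w\|_D$ satisfy $e_{k+1}\le(|\rho|+Ce_k)e_k$ whenever $e_k$ is small.

Once some $e_k$ is small enough, the errors decay geometrically. Then $\prod_k(1+Ce_k/|\rho|)$ is finite, and the same inequality gives $e_k=\mathcal O(|\rho|^k)$. It remains to show that $\boldsymbol w$ belongs to the set $L$ of limit points of $(\boldsymbol x^{(k)})$.

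*Step 2: Compactness.* For $\boldsymbol x>0$ let $R(\boldsymbol x)=\max_ix_i/\min_ix_i$. The ratios in (2) lie between $1/R(\boldsymbol x)$ and $2^{1/\alpha}$. Hence $T(\boldsymbol x)_i/d_i^{1/(p-1)}$ lies between $R(\boldsymbol x)^{-\rho}$ and $2^{\rho/\alpha}$, and so $R(T(\boldsymbol x))\le C'R(\boldsymbol x)^{|\rho|}$ for a constant $C'$. Since $|\rho|<1$, the numbers $R(\boldsymbol x^{(k)})$ are bounded. The bounds on $T$ then keep the iterates in a compact set of positive vectors. Thus $L$ is a nonempty compact set of positive vectors, and $T(L)\subseteq L$ by continuity.

*Step 3: The case $\alpha>1$.* By convexity of $f_\alpha$, for positive $\boldsymbol x$ and $\boldsymbol z$,

$$H(\boldsymbol z)\ge2f_\alpha(\boldsymbol x)+\Phi_\alpha(\boldsymbol x)^T(\boldsymbol z-\boldsymbol x)-\tfrac1p\|\boldsymbol z\|_p^p .$$

The right side equals $H(\boldsymbol x)$ at $\boldsymbol z=\boldsymbol x$ and has its unique maximum at $\boldsymbol z=T(\boldsymbol x)$. So $H(T(\boldsymbol x))>H(\boldsymbol x)$ unless $T(\boldsymbol x)=\boldsymbol x$. As $H(\boldsymbol x^{(k)})$ is monotone, $H$ is constant on $L$. Every point of $L$ is therefore fixed, and $L=\{\boldsymbol w\}$.

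*Step 4: The case $0<\alpha<1$.* Put $\theta=-\rho\in(0,1)$. Take $\boldsymbol v>0$, and let $\boldsymbol x=T(\boldsymbol v)$, $\boldsymbol z=T(\boldsymbol x)$ and $\boldsymbol y=\boldsymbol v^\theta\boldsymbol x^{1-\theta}$. Write $\Phi_\alpha(\boldsymbol y)_i=\sum_jB_{ij}\kappa_\alpha(1,y_j/y_i)^{1-\alpha}$. Hölder's inequality, applied inside each mean and then to the sum, gives

$$\Phi_\alpha(\boldsymbol y)\le\Phi_\alpha(\boldsymbol v)^\theta\,\Phi_\alpha(\boldsymbol x)^{1-\theta}=\boldsymbol x^{1-\alpha}\boldsymbol z^{\alpha-1}\Phi_\alpha(\boldsymbol x),$$

where the equality uses $\theta(p-1)=1-\alpha$. Since $f_\alpha$ is concave and homogeneous of degree one, $2f_\alpha(\boldsymbol z)\le\boldsymbol z^T\Phi_\alpha(\boldsymbol y)$. Hence

$$\begin{aligned}f_\alpha(\boldsymbol z)&\le\frac12\sum_{i,j}B_{ij}\,z_i^\alpha\,\kappa_\alpha(x_i,x_j)^{1-\alpha}\\&=\sum_{i,j}A_{ij}\,\kappa_\alpha(z_i,z_j)^\alpha\,\kappa_\alpha(x_i,x_j)^{1-\alpha}\ \le\ \alpha f_\alpha(\boldsymbol z)+(1-\alpha)f_\alpha(\boldsymbol x),\end{aligned}$$

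by the weighted arithmetic–geometric mean inequality. Thus $f_\alpha(\boldsymbol z)\le f_\alpha(\boldsymbol x)$, and equality forces $\kappa_\alpha(z_i,z_j)=\kappa_\alpha(x_i,x_j)$ on every edge.

It follows that $f_\alpha(\boldsymbol x^{(k)})$ is nonincreasing for $k\ge1$, so $f_\alpha$ is constant on $L$. Choose $\boldsymbol v\in L$. By the equality case, the vectors $T^m(\boldsymbol v)$, $m\ge1$, all have the same kernel value on any given edge. By (2), there is then a fixed vector $\boldsymbol b>0$ with

$$T^{m+1}(\boldsymbol v)=\boldsymbol b\,\big(T^m(\boldsymbol v)\big)^{\rho}\qquad(m\ge1).$$

Taking logarithms shows that this sequence converges to $\boldsymbol b^{1/(1-\rho)}$. The limit lies in $L$ and is a positive fixed point of $T$. Hence $\boldsymbol w\in L$. $\square$
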